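# A Short Convergence Proof for the Three-Term Conjugate Descent Method for Constrained Nonlinear Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yusuf, Manjak and Aphane introduced a three-term conjugate descent (TTCD) derivative-free method for convex constrained monotone equations. This paper gives a short, direct proof of its global convergence. We assume that the mapping is monotone and Lipschitz continuous, that a feasible solution exists, and that the relaxation and backtracking parameters lie in $(0,2)$ and $(0,1)$, respectively. The proof uses a single property of the search direction, $\|P(x_k)+d_k\|\le\frac12\|d_k\|$. It needs no argument by contradiction and no analysis of rejected steps, and it shows that the residuals are square summable. The assumptions on solvability and on the two parameters are left unstated in the original theorem, and we show by examples why they are needed.

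**Keywords:** constrained nonlinear monotone equations; derivative-free method; projection method; global convergence

**MSC:** 65K05; 65H10; 90C56

## 1. Introduction

Let $G\subseteq\mathbb R^n$ be non-empty, closed and convex. We study the problem

$$P(x)=0,\qquad x\in G, \tag{1}$$

where $P:\mathbb R^n\to\mathbb R^n$ is monotone, meaning that

$$(P(x)-P(y))^T(x-y)\ge0\qquad\text{for all }x,y\in\mathbb R^n. \tag{2}$$

Many derivative-free methods for (1) build on the hyperplane projection technique of Solodov and Svaiter [1]. One of them is the TTCD method of Yusuf, Manjak and Aphane [2], whose main theorem asserts global convergence for Lipschitz continuous $P$. Their proof imports a lemma from Abubakar et al. [3], stating that the iterates and trial points are bounded and the trial displacements tend to zero. It then establishes sufficient descent, estimates the step-length from the last rejected trial step, and bounds the directions within an argument by contradiction.

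Gonçalves and Menezes [4] and Ou and Li [5] analysed whole classes of projection methods. A version of the latter result is stated by Jin, Wang and Deng [6, Theorem 2.1]. It covers directions with $P(x_k)^Td_k\le-s_1\|P(x_k)\|^2$ and $\|d_k\|\le s_2\|P(x_k)\|$, and the TTCD direction satisfies these with $s_1=1$ and $s_2=2$. The underlying argument is written out, for related methods, in [6, Section 4] and by Hamiss, Alshahrani and Syed [7, Section 4]. It bounds the iterates, the directions and the residuals at the trial points, and shows that the trial displacements vanish. It then reaches a contradiction by passing to the limit in a rejected line search test. This route is more general than ours, since it needs only continuity of the monotone mapping. For Lipschitz mappings, a uniform lower bound on the step-length appears in [6, Lemma 4.3]. Kimiaei, Shabani and Breuß [8] use such a bound, and also a small fixed step, to obtain an $O(k^{-1/2})$ best-iterate residual rate for unconstrained equations. Their directions obey an angle condition and a scaling rule.

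Our aim is a simpler proof of the theorem in [2]. We observe that the TTCD direction satisfies the relative error bound $\|P(x_k)+d_k\|\le\frac12\|d_k\|$, which takes the place of the separate descent and boundedness estimates. One consequence of it controls both the line search and the residual at the trial point. Convergence then follows by summing one inequality, and compactness is used only to select the limit.

Relative error conditions of this kind go back to Solodov and Svaiter [1,9], and the projection computation (11) below is also theirs, apart from the standard relaxation factor. Our contribution is the bound for the TTCD direction and the resulting shortening of the proof. We assume, as [2] does tacitly, that (1) is solvable and that the relaxation and backtracking parameters lie in $(0,2)$ and $(0,1)$.

Section 2 recalls the algorithm, Section 3 contains the proof, Section 4 examines the tacit assumptions, and Section 5 concludes. Throughout, $\|\cdot\|$ is the Euclidean norm, $P_k:=P(x_k)$, and $H_G$ is the Euclidean projection onto $G$. We use the standard fact that $\|H_G[x]-z\|\le\|x-z\|$ for all $x\in\mathbb R^n$ and $z\in G$.

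## 2. Algorithm and Its Direction

The direction of [2] is $d_0=-P_0$ and, for $k\ge1$,

$$d_k=-P_k-\frac{P_k^T(P_k+d_{k-1})}{\lambda_k}\,d_{k-1}+\frac{\|P_k\|^2}{\lambda_k}\,d_{k-1}, \tag{3}$$

where

$$\lambda_k=d_{k-1}^T(P_{k-1}+t_kd_{k-1}),\qquad t_k=1+\max\left\{0,\frac{-d_{k-1}^TP_{k-1}}{\|d_{k-1}\|^2}\right\}. \tag{4}$$

**Algorithm 1 (TTCD [2]).**

**Input.** Take $x_0\in\mathbb R^n$, $\theta,\rho,\mu,q>0$ and a tolerance $\varepsilon\ge0$. Put $k=0$.

**Step 1.** Stop if $\|P_k\|\le\varepsilon$.

**Step 2.** Form the direction $d_k$ defined above.

**Step 3.** Let $v_k$ be the first of the trial steps $v=\mu,\mu\rho,\mu\rho^2,\dots$ for which

$$-P(x_k+vd_k)^Td_k\ge qv\|d_k\|^2. \tag{5}$$

**Step 4.** Put $\Gamma_k=x_k+v_kd_k$. Stop if $\Gamma_k\in G$ and $\|P(\Gamma_k)\|\le\varepsilon$. Otherwise, put

$$x_{k+1}=H_G[x_k-\theta\zeta_kP(\Gamma_k)],\qquad \zeta_k=\frac{P(\Gamma_k)^T(x_k-\Gamma_k)}{\|P(\Gamma_k)\|^2}. \tag{6}$$

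**Step 5.** Increase $k$ by one and return to Step 1.

**Remark 1.** Let $k\ge1$ and $d_{k-1}\ne0$. The two terms containing $\|P_k\|^2$ in (3) cancel, and (4) gives $\lambda_k=\|d_{k-1}\|^2+\max\{d_{k-1}^TP_{k-1},0\}$. Hence

$$P_k+d_k=a_kd_{k-1},\qquad a_k:=-\frac{P_k^Td_{k-1}}{\lambda_k},\qquad \lambda_k\ge\|d_{k-1}\|^2. \tag{7}$$

## 3. Theoretical Results

We work under three conditions. The first two are those of [2], and the third makes its tacit assumptions explicit.

**Condition 1.** The set $G$ is non-empty, closed and convex.

**Condition 2.** The mapping $P$ satisfies (2), and there is $L>0$ with $\|P(x)-P(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

**Condition 3.** The solution set $S$ of (1) is non-empty, $\theta\in(0,2)$ and $\rho\in(0,1)$.

**Lemma 1.** *If $k=0$, or if $k\ge1$ and $d_{k-1}\neq0$, then*

$$\|P_k+d_k\|\le\tfrac12\|d_k\|. \tag{8}$$

*In particular, $P_k\ne0$ implies $d_k\ne0$.*

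**Proof.** For $k=0$ the left side vanishes. For $k\ge1$, the inner product of the first equation in (7) with $d_{k-1}$ gives $d_k^Td_{k-1}=a_k(\lambda_k+\|d_{k-1}\|^2)$. By the Cauchy–Schwarz inequality and (7),

$$\|d_k\|\,\|d_{k-1}\|\ge2|a_k|\,\|d_{k-1}\|^2=2\|P_k+d_k\|\,\|d_{k-1}\|.\qquad\square$$

**Theorem 1.** *Under Conditions 1–3, Algorithm 1 is well defined. If it generates an infinite sequence $\{x_k\}$, then $\sum_k\|P_k\|^2<\infty$, so that $\|P_k\|\to0$, and $\{x_k\}$ converges to a solution of (1).*

**Proof.** Consider an iteration $k$ that does not stop in Step 1. By Lemma 1 and induction, $d_k$ is defined and non-zero. By (8) and Lipschitz continuity,

$$\|P(x_k+vd_k)+d_k\|\le\left(\tfrac12+Lv\right)\|d_k\|\qquad\text{for all }v\ge0. \tag{9}$$

Fix, independently of $k$, a trial step $w=\mu\rho^j$ with $(L+q)w\le\frac12$. By (9) and the Cauchy–Schwarz inequality,

$$-P(x_k+wd_k)^Td_k\ge\left(\tfrac12-Lw\right)\|d_k\|^2\ge qw\|d_k\|^2.$$

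Thus $w$ passes the test (5), and so Step 3 ends with $w\le v_k\le\mu$. Now (5) and (9) give, respectively,

$$\alpha_k:=P(\Gamma_k)^T(x_k-\Gamma_k)\ge qw^2\|d_k\|^2>0,\qquad \|P(\Gamma_k)\|\le\left(\tfrac32+L\mu\right)\|d_k\|. \tag{10}$$

In particular, $P(\Gamma_k)\ne0$, so $\zeta_k=\alpha_k/\|P(\Gamma_k)\|^2$ is defined and positive.

Let $z\in S$. Monotonicity gives $P(\Gamma_k)^T(\Gamma_k-z)\ge0$, that is, $P(\Gamma_k)^T(x_k-z)\ge\alpha_k$. Therefore

$$
\begin{aligned}
\|x_{k+1}-z\|^2&\le\|x_k-z-\theta\zeta_kP(\Gamma_k)\|^2\\
&\le\|x_k-z\|^2-\theta(2-\theta)\frac{\alpha_k^2}{\|P(\Gamma_k)\|^2}\\
&\le\|x_k-z\|^2-c\|d_k\|^2,
\end{aligned} \tag{11}
$$

where, by (10), we may take $c=\theta(2-\theta)q^2w^4/(\frac32+L\mu)^2>0$.

Suppose that the sequence is infinite. Summing (11) gives $\sum_k\|d_k\|^2<\infty$. Since $\|P_k\|\le\frac32\|d_k\|$ by (8), also $\sum_k\|P_k\|^2<\infty$. By (11), $\{x_k\}$ is bounded and so has an accumulation point $\bar x$. We have $\bar x\in G$ because $x_k\in G$ for $k\ge1$, and $P(\bar x)=0$ by continuity. Hence (11) applies with $z=\bar x$. The sequence $\|x_k-\bar x\|$ is therefore non-increasing and has a subsequence tending to zero, so $x_k\to\bar x$. $\square$

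Theorem 1 contains both conclusions of [2, Theorem 1], with $\liminf\|P_k\|=0$ strengthened to square summability.

**Remark 2.** The proof also bounds the running time under Conditions 1–3. Let $\varepsilon>0$. Every completed update (6) has $\|d_k\|\ge\frac23\|P_k\|>\frac23\varepsilon$. By (11), the algorithm stops after at most

$$\frac{9\operatorname{dist}(x_0,S)^2}{4c\,\varepsilon^2}$$

updates. This is the same order as the bound obtained in [8] for unconstrained equations.

## 4. Examples for the Assumptions

The statement in [2] lists only Conditions 1 and 2, and its algorithm asks only that $\theta$ and $\rho$ be positive. Its experiments use $\theta=1.2$ and $\rho=0.8$. We now show that Condition 3 costs no generality that could be retained.

Take $\varepsilon=0$ throughout. The proof of Theorem 1 up to (10) uses neither $S\neq\emptyset$ nor $\theta<2$. Hence, in the first two examples, where $\rho\in(0,1)$, the algorithm is well defined and never stops in Step 4.

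**Example 1 (no solution).** Let $G=\mathbb R$ and $P\equiv1$. Conditions 1 and 2 hold, but $\|P_k\|=1$ for every $k$.

**Example 2 ($\theta\ge2$).** Let $G=\mathbb R^2$, $P(s,t)=(-t,s)$ and $x_0\ne0$. Conditions 1 and 2 hold, and $S=\{0\}$. Since $H_G$ is the identity and $P(\Gamma_k)^T\Gamma_k=0$, the first two inequalities in (11) are equalities for $z=0$. Thus

$$\|x_{k+1}\|^2=\|x_k\|^2+\theta(\theta-2)\frac{\alpha_k^2}{\|P(\Gamma_k)\|^2}\ge\|x_k\|^2.$$

Consequently, $\|P_k\|=\|x_k\|\ge\|x_0\|>0$ for every $k$, and both conclusions of [2, Theorem 1] fail.

**Example 3 ($\rho\ge1$).** Let $G=\mathbb R$, $P(x)=x$, $\mu=1$ and $x_0\ne0$. At $k=0$, the test (5) reads $1-v\ge qv$. Every trial step satisfies $v\ge1$, so Step 3 never ends.

**Remark 3.** Non-termination of Step 3 is the only way in which $\rho\ge1$ can cause failure. Suppose that the other hypotheses of Theorem 1 hold and that a run with $\rho\ge1$ produces an infinite sequence. By (2), the left side of (5) is non-increasing in $v$, while the right side is increasing. Since $v_k\ge\mu$ passes the test, so does $\mu$, and hence $v_k=\mu$ for all $k$. Then (10) and the rest of the proof hold with $w=\mu$.

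## 5. Conclusions

For a solvable problem (1) with a monotone, Lipschitz continuous mapping, and for $\theta\in(0,2)$ and $\rho\in(0,1)$, global convergence of the TTCD method follows directly from the bound $\|P_k+d_k\|\le\frac12\|d_k\|$. This bound shows that one fixed trial step always passes the line search test, and that each update reduces the squared distance to every solution by at least a fixed multiple of $\|d_k\|^2$. The formula for the direction enters only through Lemma 1, so the proof applies unchanged to any direction satisfying (8).
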